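# On the Exact Trade-Off Between Voltage Ripple and Overload in DC Microgrids with Constant Power Loads and Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for voltage collapse usually decide whether the power flow equations have a solution. We determine how far a DC microgrid can operate beyond the limit that such tests compute. The model has RL lines, shunt capacitors and ideal ZIP devices, and each constant current demand is below the short-circuit current of the local generation unit. Suppose that $q\ge1$ of the constant power devices are sources, and that some solution exists for all time with rms voltage ripple $\sigma$ per unit. We prove that the vector of constant powers exceeds the static loadability limit by a factor of at most $1+\kappa_q^2\sigma^2$, where $\kappa_0=1$ and $\kappa_{q+1}=\kappa_q+1/\kappa_q$. This bound is optimal for every $q\ge1$ and $\sigma>0$. It is approached by locally exponentially stable limit cycles of radial microgrids with constant inputs and unrestricted size. With sufficiently many sources, the factor is arbitrarily large even if all voltages stay in an arbitrarily narrow band around their nominal value.

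## I. Introduction

The loadability of a power network is normally identified with the point at which its equilibria disappear. For DC networks with constant power loads this point is well understood. A necessary condition for the existence of equilibria is given in [1], and a sufficient one, for the same equations, in [2]. The set of feasible powers is completely characterized in [3], [4].

Matveev, Machado, Ortega, Schiffer and Pyrkin [5] gave the question a dynamical answer. They attach a monotone ordinary differential equation (ODE) to the steady-state equations and prove an alternative: either there is a dominant equilibrium, or every solution loses a voltage in finite time. Their result allows powers of both signs, and they apply it to a standard DC microgrid model. The monotone ODE, however, is an auxiliary object. The microgrid has the same equilibria, but it contains inductors and is not monotone.

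In this paper we find how much of the alternative holds for the microgrid itself. Let $K$ be the factor by which the constant powers, loads and sources together, exceed the static limit. Let $q$ be the number of constant power sources, and $\sigma$ the rms voltage ripple relative to the open-circuit voltage. Under the condition on the current demands stated in Assumption 1, we prove the following.

**C1.** If $q=0$ and there is no equilibrium, all solutions collapse. If $q\ge1$, a solution can avoid collapse only if $K\le1+\kappa_q^2\sigma^2$, where $\kappa_q^2=2q+O(\log(q+1))$. The topology, the number of loads, the inductances and the capacitances do not enter this bound.

**C2.** For every $q\ge1$ and $\sigma>0$ the bound is the exact supremum over all microgrids. This remains so if only radial networks and stable limit cycles are admitted.

**C3.** The bound is approached up to its additive term $1$ under either of two further restrictions. The first is that all voltages stay in a prescribed band $1\pm\Delta$, with $\sigma=\Delta$. The second is that the sources are arbitrarily weak, with $\sigma=1/\sqrt2$.

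The ingredients of the mechanism are classical. In Wolaver's theory of DC-DC conversion [6], one element turns DC power into AC power and another turns it back. Here loads play the first role and sources the second. Superposing AC and DC to upgrade a line was proposed in [7], and loadability under externally imposed periodic demands is studied in [8]. Our networks have neither external forcing nor control. We are not aware of an earlier bound relating overload to ripple. From [3], [4] we take two properties of the feasible set, whose short proofs are included.

Section II presents the model and the results, and Section III draws some consequences for collapse tests. Section IV concludes. The proofs are in the Appendices.

**Notation.** Inequalities between vectors are component-wise, $\mathbf 1$ is the vector of ones, and $\operatorname{stack}(p_i)$ is the column with entries $p_i$. The semidefinite order is $\preceq$, and $\mathrm j^2=-1$. Time averages are written $\langle\cdot\rangle$. The $k$th complex Fourier coefficient of a $2\pi$-periodic function $v$ is $v_k$ or $[v]_k$.

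## II. Analysis of the Microgrid Dynamics

We consider the microgrid model of [5, Section III-C], with $n$ buses:

$$
\begin{aligned}
L_t\dot I_t&=-R_tI_t-V+u,\\
C\dot V&=I_t+\mathcal BI-\mathcal YV-I_0-\operatorname{stack}(P_i/V_i),\\
L\dot I&=-\mathcal B^\top V-RI .
\end{aligned}\tag{1}
$$

Here $V>0$ collects the bus voltages, $I$ the line currents and $I_t$ the currents of the generation units. The matrix $\mathcal B$ is the incidence matrix. The matrices $L_t,R_t,C,L,R$ are diagonal and positive definite, and $\mathcal Y$ is diagonal and nonnegative. The vectors $u>0$, $I_0$ and $P$ are constant. Bus $i$ is a *load* if $P_i>0$ and a *source* if $P_i<0$. The number of sources is $q$.

The equilibrium voltages are the solutions $x>0$ of

$$
Ax+\operatorname{stack}(P_i/x_i)=w,\tag{2}
$$

where $A:=R_t^{-1}+\mathcal Y+\mathcal BR^{-1}\mathcal B^\top$ and $w:=R_t^{-1}u-I_0$.

**Assumption 1.** We have $w>0$, and $P_i\ne0$ for all $i$.

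The matrix $A$ is positive definite with nonpositive off-diagonal entries, so $A^{-1}$ has nonnegative entries. Hence the open-circuit voltages $E:=A^{-1}w$ are positive. Let $\mathcal F$ be the set of $P\in\mathbb R^n$ for which (2) has a positive solution. It is a convex neighborhood of $0$ by Lemma 1.

**Definition 1.** The *overload factor* is
$$K(P):=\inf\{K>0:\ P/K\in\mathcal F\}.$$

Thus $1/K(P)$ is the usual loadability limit in the direction $P$. If $K(P)>1$, there is no equilibrium.

**Definition 2.** A solution of (1) *collapses* if $\min_iV_i(t)\to0$ in finite time. The *ripple* of a solution defined on $[0,\infty)$ is the number $\sigma\ge0$ given by
$$
\sigma^2:=\max_i\ \limsup_{T\to\infty}\frac1{E_i^2}\left[\frac1T\int_0^TV_i^2\,dt-\Big(\frac1T\int_0^TV_i\,dt\Big)^2\right].
$$

We address three questions.

**Q1** Does the absence of equilibria force the solutions of (1) to collapse?

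**Q2** If not, what is the largest overload compatible with a given ripple?

**Q3** Can this overload be sustained in a stable way?

### A. The simplest example

The following informal calculation explains the answer and is not used in the proofs. Let a unit voltage feed, through a path of unit resistance, a remote area with one load and one source. At voltage $y$ the area imports the power $y(1-y)\le1/4$.

Now let a ripple of rms value at most $\sigma$ carry an AC power $p$ along the same path. The rms AC current is at least $p/\sigma$. So across a resistance $dr$, the quantity $1/p$ grows by at least $dr/\sigma^2$, and at most $\sigma^2$ arrives at the far end.

A constant power load has negative incremental conductance and can generate this AC power near the supply. A source has positive incremental conductance and absorbs it. Since the total power of the source is fixed, it returns what it absorbs as DC power. This suggests the import limit $1/4+\sigma^2$, that is, $K\le1+4\sigma^2$.

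### B. Main results on system (1)

Define
$$\kappa_0=1,\qquad \kappa_{q+1}=\kappa_q+1/\kappa_q ,$$
so that $\kappa_1=2$, $\kappa_2=5/2$ and $\kappa_3=29/10$.

**Proposition 1.** Let Assumption 1 hold. Every maximal solution of (1) is bounded in forward time, and either collapses or is defined on $[0,\infty)$. Suppose that some solution is defined on $[0,\infty)$ and has ripple $\sigma$.

**I)** If $q=0$, the system has an equilibrium.

**II)** If $q\ge1$, then
$$K(P)\le1+\kappa_q^2\sigma^2.\tag{3}$$

The proof is in Appendix B. To state the converse, we introduce the following.

**Definition 3.** A microgrid (1) is *plain* if its graph is a tree, $u=\mathbf 1$, $\mathcal Y=0$, $I_0=0$ and all $P_i\neq0$. A *stable cycle* is a nonconstant periodic solution with $V>0$ whose Floquet multiplier $1$ is simple, and whose other multipliers lie in the open unit disc.

A plain microgrid satisfies Assumption 1 with $E=\mathbf 1$. A stable cycle attracts nearby solutions exponentially and persists under small changes of the parameters.

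**Proposition 2.** Let $q\ge1$, $\sigma>0$ and $0<K_0<1+\kappa_q^2\sigma^2$. There is a plain microgrid with exactly $q$ sources and $K(P)\ge K_0$ that has a stable cycle with ripple at most $\sigma$.

The next result shows that large overloads can occur with small voltage excursions, and also with weak sources.

**Proposition 3.** Let $q\ge1$. In each of the following cases there is a plain microgrid with exactly $q$ sources and a stable cycle with the stated properties.

**I)** Given $\Delta\in(0,1)$ and $0<K_0<\kappa_q^2\Delta^2$: all voltages on the cycle lie in $[1-\Delta,1+\Delta]$ at all times, and $K(P)\ge K_0$.

**II)** Given $\vartheta>0$ and $1\le K_0<\kappa_q^2/2$: the ripple is at most $1/\sqrt2$, the total power of the sources is at most $\vartheta$ times that of the loads, and $K(P)\ge K_0$. Moreover, there is no equilibrium even if the loads are divided by $K_0$ and the sources are left unchanged.

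Propositions 2 and 3 are proved in Appendix D.

### C. Some additional properties

**P1** The identity $\kappa_{q+1}^2=\kappa_q^2+2+\kappa_q^{-2}$ gives
$$2q+2\le\kappa_q^2\le2q+2+\tfrac12\ln q,\qquad q\ge1.$$

**P2** By (3), neither threshold for $K_0$ in Proposition 3 can be raised by more than $1$.

**P3** The factor $K$ scales loads and sources together, and this matters in Proposition 3-I. If a solution satisfies $|V_i/E_i-1|\le\Delta<1$ for all $i$ and $t\ge0$, then multiplying only the loads by $1-\Delta^2$ produces an equilibrium (see Appendix B). In a narrow band, what is overloaded is therefore the net transfer into areas whose generation and consumption nearly balance. Proposition 3-II involves no such balance.

**P4** The extremal networks have many buses and widely spread parameters. We estimate neither their size nor the domains of attraction of their cycles.

## III. Consequences for Voltage Collapse Tests

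Suppose that the procedure of [5] reports that (2) has no solution. If there are no sources, Proposition 1 turns this verdict into a proof that every physical solution collapses.

If there are $q\ge1$ sources, one can run the procedure on $P/K_0$ with $K_0>1$. If it again finds no equilibrium, then every solution of (1) either collapses or has ripple at least $\sqrt{K_0-1}/\kappa_q$. By Proposition 2, no larger ripple can be inferred from $q$ and $K_0$ alone. In particular, with a single source no value of $K_0$ certifies collapse.

For example, with ten sources and a ripple of $5\%$, (3) and P1 give $K<1.06$. Operating at twice the static limit inside the band $1\pm0.05$ requires at least $198$ sources, and $399$ suffice for a suitable network.

## IV. Conclusions

Under Assumption 1, the alternative between equilibrium and collapse carries over from the monotone ODE of [5] to the physical microgrid when all constant power devices are loads. With $q\ge1$ sources and ripple $\sigma$, the static limit can be exceeded by any factor below $1+\kappa_q^2\sigma^2$ in a suitable network, and by no larger factor in any network. The corresponding limit for a prescribed number of buses remains open.

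## Appendix A. Technical Facts Needed to Prove Proposition 1

The first lemma is known; see [3, Theorem 3.18] and [4, Lemma 4.1].

**Lemma 1.** A vector $P$ lies in $\mathcal F$ if and only if $P_i\le x_i(w-Ax)_i$ for all $i$ and some $x>0$. The set $\mathcal F$ is a convex neighborhood of $0$. Consequently, $K(\cdot)$ is positively homogeneous and subadditive.

**Proof:** Given such an $x$, consider the vectors $x'\ge x$ with $Ax'+\operatorname{stack}(P_i/x_i')\le w$. They form a nonempty set, which is compact because $A^{-1}\ge0$. At a maximizer of $\sum_ix'_i$ every row is an equality, since a strict row $i$ would allow $x_i'$ to be raised. So $P\in\mathcal F$, and the converse is trivial.

The function $x_i(w-Ax)_i$ is concave in $(x_1^2,\dots,x_n^2)$, which gives convexity. The point $x=E-\varepsilon A^{-1}\mathbf 1$, with small $\varepsilon>0$, shows that $0$ is interior. ∎

Put $\hat A:=\operatorname{diag}(E)\,A\operatorname{diag}(E)$. Its off-diagonal entries are nonpositive, and its row sums $E_iw_i$ are positive. The constant $\kappa_q$ comes from the next lemma.

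**Lemma 2.** Let $d\in\mathbb R^n$ have at most $q\ge1$ positive entries, and let $\operatorname{diag}(d)\preceq\sigma^2\hat A$. Then $K(d)\le\kappa_q^2\sigma^2$.

**Proof:** If $\sigma=0$, then $d\le0$ and $K(d)=0$. Otherwise, by homogeneity, it suffices to show that $d\in\mathcal F$ when $\sigma=1/\kappa_q$.

Apply the Perron–Frobenius theorem to the irreducible blocks of $\sigma^2\hat A-\operatorname{diag}(d)$. This gives $h>0$ with
$$\sigma^2(\hat Ah)_i\ge d_ih_i\quad\text{for all }i.$$
Choose numbers $0=\eta_0<\eta_1<\dots<\eta_q$ that include every $h_i$ with $d_i>0$.

Define a continuous function $F$ on $[0,\infty)$ from right to left. It equals $\sigma$ on $[\eta_q,\infty)$, and on $[\eta_{l-1},\eta_l]$ it is affine with slope $-m_l$, where
$$m_l:=\frac{\sigma^2}{\eta_lF(\eta_l)}.$$
Then $F\ge\sigma$ and $F(\eta_{l-1})\le F(\eta_l)+\sigma^2/F(\eta_l)$. Since $z+1/z$ increases for $z\ge1$, we get $F(0)\le\sigma\kappa_q=1$.

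On $(\eta_{l-1},\eta_l)$ we have
$$(\eta F)'\ge F(\eta_l)-\sigma^2/F(\eta_l)\ge0.$$
So $\eta F(\eta)$ is nondecreasing, the $m_l$ are nonincreasing, and $F$ is convex. Let $-m(\eta)$ be the left derivative of $F$. It also follows that
$$0\le m(\eta)\,\eta F(\eta)\le\sigma^2,\tag{4}$$
with equality on the right at $\eta_1,\dots,\eta_q$.

Put $\xi_i:=F(h_i)$ and fix $i$. The line $\ell(\eta):=\xi_i-m(h_i)(\eta-h_i)$ lies below $F$ and touches it at $h_i$. In particular, $\ell(0)\le1$. By the sign pattern of $\hat A$,
$$
(\hat A(\mathbf 1-\xi))_i\ge(1-\ell(0))(\hat A\mathbf 1)_i+m(h_i)(\hat Ah)_i\ge m(h_i)h_id_i/\sigma^2 .
$$
For $x_i:=E_i\xi_i$, this and (4) give
$$x_i(w-Ax)_i=\xi_i(\hat A(\mathbf 1-\xi))_i\ge d_i$$
for either sign of $d_i$. Lemma 1 completes the proof. ∎

**Lemma 3.** Every solution of (1) is bounded on its maximal forward interval.

**Proof:** Below, $c_1,c_2,\dots$ are positive constants. The stored energy $\mathcal H:=\frac12(I_t^\top L_tI_t+V^\top CV+I^\top LI)$ satisfies
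$$\dot{\mathcal H}\le-c_1(|I_t|^2+|I|^2)+c_2(1+|V|).$$
Let $\psi(z):=\sqrt{1+z^2}$ and $\mathcal G:=\sum_iL_{t,i}I_{t,i}\psi(V_i)$. Since $0\le\psi'(z)\le\min\{1,z\}$ for $z>0$, the singular terms $\psi'(V_i)P_i/V_i$ are bounded. Hence
$$\dot{\mathcal G}\le-\tfrac12|V|^2+c_3(1+|I_t|^2+|I|^2).$$
For small $\varepsilon>0$, the function $\mathcal W:=\mathcal H+\varepsilon\mathcal G$ lies between $\mathcal H/2-1$ and $2\mathcal H+1$, and satisfies $\dot{\mathcal W}\le-c_4\mathcal W+c_5$. ∎

## Appendix B. Proof of Proposition 1

A maximal solution with finite lifetime eventually leaves every compact subset of $\{V>0\}$. By Lemma 3, it therefore collapses.

Consider now a solution on $[0,\infty)$. We take averages along a sequence $T\to\infty$ for which the means of all state variables and of their pairwise products converge. The symbols cov and var refer to these averages. Derivatives of bounded functions average to zero.

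*The DC part.* Put $y:=\langle V\rangle$. Averaging (1) shows that $\langle P_i/V_i\rangle$ exists and equals $(w-Ay)_i$. By the Cauchy–Schwarz inequality, $y_i\langle1/V_i\rangle\ge1$, so $y>0$. Split $P=c+d$, where
$$c_i:=y_i(w-Ay)_i=P_i\,y_i\langle1/V_i\rangle.\tag{5}$$
Then $c\in\mathcal F$, and $d_i\le0$ at every load. If $q=0$, then $P\le c$, and claim I follows from Lemma 1.

*The AC part.* Multiplying the first equation of (1) by $I_{t,i}-\langle I_{t,i}\rangle$ and averaging gives $\operatorname{cov}(V_i,I_{t,i})\le0$. Treating the second equation likewise with $V_i-y_i$, we get
$$d_i\le\operatorname{cov}(V_i,(\mathcal BI)_i).\tag{6}$$

For a line $e$ directed from bus $i$ to bus $l$, put $p:=\operatorname{cov}(V_i,I_e)$ and $p':=\operatorname{cov}(V_l,I_e)$. The third equation of (1) and the Cauchy–Schwarz inequality give
$$p-p'=R_e\operatorname{var}I_e,\qquad pp'\le\sigma^2E_iE_l\operatorname{var}I_e .$$
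For every $\phi\in\mathbb R^n$ we have the identity
$$(p-p')(\phi_l^2p'-\phi_i^2p)=pp'(\phi_i-\phi_l)^2-(\phi_lp'-\phi_ip)^2 .$$
Hence
$$\phi_l^2p'-\phi_i^2p\le\sigma^2E_iE_l(\phi_i-\phi_l)^2/R_e.$$
This also holds if $\operatorname{var}I_e=0$, because then $p=p'=0$.

Summing over the lines and using (6) and $\hat A\mathbf 1\ge0$, we obtain
$$\sum_id_i\phi_i^2\le\sigma^2\sum_{e=(i,l)}\frac{E_iE_l}{R_e}(\phi_i-\phi_l)^2\le\sigma^2\phi^\top\hat A\phi .$$
Lemmas 1 and 2 now give $K(P)\le K(c)+K(d)\le1+\kappa_q^2\sigma^2$. ∎

**Proof of P3:** The Kantorovich inequality gives $y_i\langle1/V_i\rangle\le1/(1-\Delta^2)$. By (5), the vector $(1-\Delta^2)c\in\mathcal F$ is at least $P_i$ at the sources and at least $(1-\Delta^2)P_i$ at the loads. Now apply Lemma 1. ∎

## Appendix C. Technical Facts Needed to Prove Propositions 2 and 3

The extremal network consists of an oscillator without sources, followed by $q$ stages. Each stage carries the ripple along a tapered line and converts it to DC power at one source.

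We first work with *ideal* networks. In these, resistances and powers may vanish and generation units may be absent, while inductances and capacitances remain positive. These idealizations are removed in Appendix D.

A *block* is an ideal radial network without generation units, one of whose lines starts at a terminal with a prescribed $2\pi$-periodic input voltage. A *stable response* is a $2\pi$-periodic solution with positive voltages and all Floquet multipliers in the open unit disc. By the implicit function theorem for the period map, it persists and varies continuously under small changes of the parameters and uniformly small changes of the input. Stable cycles persist likewise, by the Poincaré map.

A *cascade* is an ideal network with a stable cycle of period $2\pi$, followed by finitely many blocks. Each block takes a bus voltage of its predecessor as input, without loading it, and has a stable response. The equations are triangular, so the whole cascade has a stable cycle. Any period can be normalized to $2\pi$ by scaling all inductances and capacitances.

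A *waveform* is a real trigonometric polynomial $v$ of some degree $H\ge1$, with zero mean and $v_1,\dots,v_H\ne0$. Closeness of functions is meant in the uniform norm.

**Lemma 4.** Let $v$ be a waveform and $\varepsilon\in(0,1)$. There are $\bar y\in[1-\varepsilon,1]$ and $\delta\in(0,1]$ such that, for every $\varepsilon'>0$, some cascade has the following properties. It is radial, has no sources, and has a single generation unit, with $u=1$. All its voltages are within $\varepsilon$ of $1$, and that of its last bus is within $\varepsilon'$ of $\bar y+\delta v$.

**Proof:** *Step 1: an oscillator.* Bus 1 has $C=1$, $P=4$, and a unit with $u=1$, $R_t=0$, $L_t=1/2$. A line with $L=1/\lambda$ and $R=6/\lambda$ joins it to bus 2, which has $C=\lambda$ and $P=0$. There is an equilibrium with $V_1=V_2=1$.

With $z:=V_1-1$, the system is the loop formed by the nonlinear current $f(z)=-4z^2+4z^3+O(z^4)$ and the impedance
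$$
G(s)=\frac{s(s^2+6s+1)}{\chi(s)},\qquad \chi(s)=(s^2-4s+2)(s^2+6s+1)+\lambda s^2 .
$$
At $\lambda=51/2$ we have $\chi=(s^2+4)(s^2+2s+\frac12)$. The root $2\mathrm j$ crosses the imaginary axis transversally, since $ds/d\lambda=-1/(4+\frac72\mathrm j)$.

For such a loop, the formula for the first Lyapunov coefficient [9, Section 5.4] reduces to a positive multiple of
$$\operatorname{Re}\Big\{\operatorname{Res}_{2\mathrm j}G\cdot\big[f'''(0)+f''(0)^2\big(2G(0)+G(4\mathrm j)\big)\big]\Big\}.$$
Here
$$\operatorname{Res}_{2\mathrm j}G=\frac{117-60\mathrm j}{113},\qquad G(0)=0,\qquad G(4\mathrm j)=-\frac{336+566\mathrm j}{1217}.$$
The square bracket equals $8(963-4528\mathrm j)/1217$, and $117\cdot963-60\cdot4528<0$. The coefficient is thus negative, and the other two eigenvalues are stable.

By the Hopf theorem, there are stable cycles for $\lambda$ slightly below $51/2$. After normalizing time, $V_1=1+\alpha\cos t+o(\alpha)$, where $\alpha\cos t$ is the first harmonic and $\alpha>0$ is as small as we wish. The mean of $V_1$ is $1$ because $R_t=0$.

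*Step 2: creating harmonics.* A block with one line and one unloaded bus, called a *section*, realizes any transfer function $1/(1+a_1s+a_2s^2)$ with $a_1,a_2>0$. Put $a:=\varepsilon/4$. The section $1/(1+\alpha s/a+s^2)$ turns $V_1$ into $U=1+a\sin t+O(\alpha)$.

All Fourier coefficients of $1/(1+a\sin t)$ are nonzero. So we can fix $\alpha$ so small that $[1/U]_k\ne0$ for $1\le k\le H$ and $|U-1|<\varepsilon/2$.

Now put a load $P$ on the bus of this section. At $P=0$, the derivative $\partial U_k/\partial P$ is $-[1/U]_k$ times the nonzero output impedance of the section. For a small $P>0$ we therefore have $U_1,\dots,U_H\ne0$, $|U-1|<\varepsilon/2$ and $\bar y:=\langle U\rangle\le1$.

*Step 3: shaping.* Let $p(s):=\prod_{k=1}^H(1+s^2/k^2)$. Every nonzero complex number has a cube root with positive real part. So we can choose $z_k$ with
$$\operatorname{Re}z_k>0,\qquad(\mathrm jk-k^2)\,(p'(\mathrm jk)z_k)^3\,v_k=U_k,\qquad1\le k\le H.$$
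Let $r$ be the real polynomial of degree at most $2H$ with $r(0)=0$ and $r(\mathrm jk)=p'(\mathrm jk)z_k$. For small $\mu>0$, the roots of $p+\mu r$ are $\mathrm jk-\mu z_k+O(\mu^2)$ and their conjugates. Hence $1/(p+\mu r)$ is a product of $H$ sections.

Pass $U$ through the section $1/(1+(s+s^2)/(\delta\mu^3))$ and then through three copies of this product. As $\mu\to0$, the total gain at a harmonic $1\le k\le H$ tends to $\delta v_k/U_k$. At $k>H$ it is $O(\mu^3/k^2)$. So the output tends to $\bar y+\delta v$.

The first section has gain $O(\delta\mu^3/k^2)$ at each harmonic $k\ge1$. At most three of the later sections have gain of order $1/\mu$ at this harmonic, and the others have gain $O(1)$. So all intermediate voltages are $\bar y+O(\delta)$, uniformly in small $\mu$. Choose $\delta$ according to $\varepsilon$, and then $\mu$ according to $\varepsilon'$. ∎

Next we describe the line. Let $\eta>0$, let $g$ be smooth and positive on $[0,1]$, and put
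$$W(\tau):=\eta+\tau,\qquad Z:=g^2W,\qquad h:=N^{-1/2}.$$
A subscript $m$ on $g$, $W$ or $Z$ denotes the value at $m/N$. The *ladder* has an input terminal $0$ and buses $1,\dots,N$. Line $m$ carries the current $I_m$ from $m-1$ to $m$, and
$$R_m=g_m^2/N,\qquad L_m=hZ_m,\qquad C_m=h/Z_m .$$
An external current $I_{N+1}$ is drawn from bus $N$. The next lemma is a discrete form of the classical WKB approximation for tapered lines.

**Lemma 5.** Fix $k\ge1$ and put $e_m:=e^{\mathrm jk(N-m)h}$. For large $N$, the phasor solutions of the ladder at frequency $k$ are parametrized linearly by $(\alpha,\beta)\in\mathbb C^2$, and
$$
V_m=g_m(\alpha e_m+\beta W_m\bar e_m),\qquad Z_mI_{m+1}=g_m(\alpha e_m-\beta W_m\bar e_m),
$$
up to errors $O(h)(|\alpha|+|\beta|)$, uniformly in $0\le m\le N$.

**Proof:** Kirchhoff's laws read $I_m=I_{m+1}+\mathrm jkC_mV_m$ and $V_{m-1}=V_m+(R_m+\mathrm jkL_m)I_m$. For $\xi_m:=(V_m,Z_mI_{m+1})^\top$ they give
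$$\xi_{m-1}=\big[T+h^2\Sigma(m/N)+O(h^3)\big]\xi_m,$$
$$
T=\begin{pmatrix}1-k^2h^2&\mathrm jkh\\ \mathrm jkh&1\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}0&1/W\\0&-Z'/Z\end{pmatrix}.
$$
The eigenvalues of $T$ are $e^{\pm\mathrm jkh}+O(h^3)$, with eigenvectors $(1,\pm1)^\top+O(h)$. In the basis $(1,\pm1)^\top$, the diagonal entries of $\Sigma$ are $-g'/g$ and $-(gW)'/(gW)$. Let $\Sigma_o$ be its off-diagonal part in that basis. Let $Q(\tau)$ be the smooth off-diagonal matrix that solves the commutator equation $\mathrm jk[\operatorname{diag}(1,-1),Q]=-\Sigma_o$.

Pass to the eigenbasis of $T$, and then change variables by $\mathrm{Id}+hQ(m/N)$. The step matrix becomes
$$
\operatorname{diag}\Big(e^{\mathrm jkh}\frac{g_{m-1}}{g_m},\ e^{-\mathrm jkh}\frac{g_{m-1}W_{m-1}}{g_mW_m}\Big)+O(h^3).
$$
Products of the diagonal parts telescope and are uniformly bounded. So the accumulated error is $O(Nh^3)=O(h)$. ∎

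**Lemma 6.** Let $v$ be a waveform and $\delta\in(0,1]$. Suppose that
$$y_+\ge y_-/2,\qquad\min\{y_-,y_+\}+\min v>0,\qquad D:=y_+(y_--y_+)+\langle v^2\rangle>0 .$$
For every $\varepsilon>0$ there is a block, called a *stage*, with exactly one source, exactly one load, a marked output bus, and a stable response to the input $y_-+\delta v$, such that the following hold.

**(a)** Each voltage is within $\varepsilon$ of some $y+\theta v(t-\varphi)$, with $y$ between $y_-$ and $y_+$ and $\theta\in[0,1]$. At the output, $y=y_+$ and $\theta=1$.

**(b)** The path from the input to the output has no side branches and has resistance at least $1-\varepsilon$. The source and the load lie beyond the output.

**(c)** The power of the load exceeds the power $S$ of the source by at least $D-\varepsilon$.

If $v=a\cos t$, one may take
$$S=\frac{a^2/2}{y_+(y_+^2-a^2)^{-1/2}-1}.\tag{7}$$

**Proof:** We choose parameters $y',\rho,\eta,N,\Lambda,\mu$ in this order. Each choice makes the errors that it introduces as small as required by $\varepsilon$ and by the earlier choices.

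*Step 1: a limit equation.* Let $\mathcal T$ be the space of real zero-mean trigonometric polynomials of degree at most $H$, and $\Pi$ the orthogonal projection onto it. For $b>0$ and $\rho\ge0$, consider
$$
\zeta+\Pi\,\frac{b\,\zeta}{y(y+\rho\zeta)}=2v,\qquad\zeta\in\mathcal T,\quad y+\rho\zeta>0.\tag{8}
$$
The derivative of the left side with respect to $\zeta$ is $e\mapsto e+\Pi[be/(y+\rho\zeta)^2]$, which is positive definite. So every solution is nondegenerate.

At $y=y_+$, the function $\zeta=v$ solves (8) in two cases. The first is $\rho=0$ and $b=y_+^2$. The second is $v=a\cos t$, $H=1$, $\rho=1$ and $b$ equal to (7). In the second case this follows from parity and from
$$\Big\langle\frac{v^2}{y(y+v)}\Big\rangle=\frac y{\sqrt{y^2-a^2}}-1.$$

In both cases the solution continues to solutions $\zeta_y$ close to $v$, for $y$ in a short interval $J=[y_+,y']$. Put
$$\Psi_0(y):=y(y_--y)+\langle v^2\rangle-\langle(\zeta_y-v)^2\rangle .$$
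This function is close to $D$ on $J$. Since $y_+\ge y_-/2$, we also have $\Psi_0(y')<\Psi_0(y_+)$. In the first case we now replace $\rho=0$ by a small $\rho>0$, which preserves these properties. In both cases put $S:=b/\rho^2$.

*Step 2: the network.* Take a ladder with $0<g\le1$, $g(0)=\delta$, $g(1)=\rho$, and $g=1$ on $[\eta,1-\eta]$. The output is bus $\lfloor(1-\eta)N\rfloor$, and the source is at bus $N$. For small $\eta$ and large $N$, both the resistance up to the output and the total resistance $R_\Sigma$ are close to $1$.

At bus $N$ we attach the lossless admittance $\Lambda Y(s)$, where
$$
Y(s):=\frac{\prod_{k=1}^H(s^2+k^2)}{s\prod_{k=1}^{H-1}(s^2+(k+\frac12)^2)}=s+\frac{c_0}s+\sum_{k=1}^{H-1}\frac{c_ks}{s^2+(k+\frac12)^2}.
$$
All $c_k$ are positive because the zeros and poles interlace. This is Foster's realization [10]. It consists of an extra capacitance at bus $N$, of $H-1$ lossless lines ending at unloaded *side buses*, and of a lossless line of inductance $1/(\Lambda c_0)$ ending at the load bus. For now, we freeze the voltage of the load bus at $y\in J$.

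*Step 3: the periodic response.* Shift time so that the input is $y_-+\delta v(t+Nh)$. The mean of $V_N$ must be $y$, so we write $V_N=y+\rho\zeta$ with $\langle\zeta\rangle=0$. With both ends grounded the ladder is exponentially stable, so its two end voltages determine its periodic state.

For $1\le k\le H$, the two boundary conditions in Lemma 5 are, up to the errors stated there,
$$\alpha+\eta\beta\bar e_0^{\,2}=v_k,\qquad\alpha+(1+\eta)\beta=\zeta_k.$$
Therefore
$$
\rho[I_{N+1}]_k\simeq2v_k-\zeta_k,\qquad[V_m]_k\simeq g_m\big(v_ke_m+(\zeta_k-v_k)W_m\bar e_m\big).\tag{9}
$$
Here $\simeq$ hides linear forms in $(v_k,\zeta_k)$ whose coefficients are arbitrarily small once $\eta$ is small and then $N$ is large.

The current balance at bus $N$ is
$$[I_{N+1}]_k+[S/V_N]_k=\Lambda Y(\mathrm jk)\,\rho\zeta_k,\qquad k\ge1.\tag{10}$$
Note that
$$\frac{\rho S}{V_N}=\frac{\rho S}y-\frac{b\zeta}{y(y+\rho\zeta)},$$
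and that $Y(\mathrm jk)=0$ for $1\le k\le H$. So for $\zeta\in\mathcal T$, the equations (10) with $k\le H$ are a small affine perturbation of (8). They have a nondegenerate solution close to $\zeta_y$, uniformly on $J$. Fix $\eta$ and $N$.

For $k>H$, equation (10) reads
$$\rho\zeta_k=\frac{[S/V_N]_k}{Y_k+\Lambda Y(\mathrm jk)},$$
where $Y_k=O(k)$ is the output admittance of the ladder. Since $|Y(\mathrm jk)|/k$ is bounded away from zero for $k>H$, the multiplier is $O(1/(\Lambda k))$. By the Cauchy–Schwarz inequality and Parseval's identity, it maps continuous functions to absolutely convergent Fourier series with norm $O(1/\Lambda)$.

For large $\Lambda$, the implicit function theorem in the space of continuous functions thus gives a solution of all the equations (10). It is smooth in $y$, and its Fourier coefficients are within $O(1/\Lambda)$ in $\ell^1$ of those of the truncated solution. The balance at $k=0$ determines the mean current into the load bus:
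$$\bar I(y)=(y_--y)/R_\Sigma+\langle S/V_N\rangle.$$
We have obtained a periodic solution of the frozen network.

The mean voltages of the ladder lie between $y_-$ and $y$, so (9) gives (a) along the ladder. Side buses occur only in the first case of Step 1. Their resonances are at half-integers, so their voltages are $y+O(\rho)$, with a constant that depends only on $v$. Thus (a) holds everywhere, and all voltages are positive when the errors are small.

*Step 4: stability for frozen $y$.* The variational equation describes the same linear network, with the input and the load bus grounded and the positive conductance $S/V_N(t)^2$ at bus $N$. Its stored energy is nonincreasing.

Along a complex Floquet solution with a multiplier of modulus at least $1$, nothing can be dissipated. Hence the ladder currents and the voltage at bus $N$ vanish, and then all ladder voltages vanish. The currents in the lossless lines are a constant and free oscillations of distinct frequencies. Their sum is zero, so each of them vanishes, and so do the side voltages. The solution is therefore zero, and all multipliers lie in the open unit disc.

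*Step 5: releasing the load bus.* Put
$$\Psi(y):=y\bar I(y)-S=\frac{y(y_--y)}{R_\Sigma}+\Big\langle\frac{b\zeta^2}{y(y+\rho\zeta)}\Big\rangle .$$
For a solution of (8), the last term equals $\langle\zeta(2v-\zeta)\rangle=\langle v^2\rangle-\langle(\zeta-v)^2\rangle$. So $\Psi$ is uniformly close to $\Psi_0$, and $\Psi(y')<\Psi(y_+)$. Pick $y_*\in(y_+,y')$ with $\Psi'(y_*)<0$. Give the load bus the power $S+\Psi(y_*)$, which yields (c), and the capacitance $1/\mu$.

Let $X$ collect the other state variables. The period map has the form
$$(X,y)\mapsto\big(\Phi(X,y,\mu),\ y+\mu\Gamma(X,y,\mu)\big),$$
with $\Phi$ and $\Gamma$ smooth up to $\mu=0$. Along the fixed points $X(y)$ of $\Phi(\cdot,y,0)$ found in Step 3,
$$\Gamma=2\pi\,(\Psi(y)-\Psi(y_*))/y.$$
By Step 4 and the choice of $y_*$, the system $\Phi=X$, $\Gamma=0$ is nondegenerate at $(X(y_*),y_*)$. It therefore has a nearby solution for small $\mu>0$.

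At $\mu=0$ the multiplier $1$ is simple, with left eigenvector $(0,1)$ and right eigenvector $(X'(y_*),1)$. It moves to
$$1+2\pi\mu\Psi'(y_*)/y_*+o(\mu)<1.$$
The other multipliers stay in the open unit disc, so the response is stable. ∎

## Appendix D. Proofs of Propositions 2 and 3

We use one of two voltage profiles, indexed by $l=0,\dots,q$:

- the *falling* profile $y_l=\kappa_{q-l}/\kappa_q$, with $\gamma:=\kappa_q^{-2}$;
- the *flat* profile $y_l=1$, with $\gamma:=0$.

In both cases $y_0=1$, $y_l\ge y_{l-1}/2$ and $y_l(y_{l-1}-y_l)=\gamma$. Let $v$ be a waveform with $y_q+\min v>0$, and let $\varepsilon>0$ be small.

*The cascade.* For $l=q,q-1,\dots,2$, in this order, take a stage from Lemma 6 with $(y_-,y_+)=(y_{l-1},y_l)$ and $\delta=1$. Next take $\bar y$ and $\delta$ from Lemma 4, and a first stage with this $\delta$ and $(y_-,y_+)=(\bar y,y_1)$. Finally, choose $\varepsilon'$ in Lemma 4.

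At each choice, the error is taken below $\varepsilon$. It is also taken so small that the stages already chosen keep their stable responses, up to a time shift and a change of at most $\varepsilon$. In the resulting cascade, each stage has net demand at least $\gamma+\langle v^2\rangle-2\varepsilon$.

*Connecting the blocks.* In the $i$th block of the cascade, multiply all capacitances and powers by $\mu^i$, and divide all resistances and inductances by $\mu^i$. Then connect each input terminal physically to the bus that drives it.

When the currents of the $i$th block are measured in units of $\mu^i$, the equations are smooth in $\mu$ and reduce to those of the cascade at $\mu=0$. So the stable cycle persists for a small $\mu>0$, which we fix. Let $s_l$ be the scale factor of stage $l$.

*Removing the idealizations.* Replace every zero resistance and every zero power by $\nu>0$. At each bus without a generation unit, add one with $u=1$ and $R_t=L_t=1/\nu$. Its equation is $\dot I_t=-I_t+\nu(1-V)$, so this perturbation is also regular.

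For small $\nu$ we obtain a plain microgrid with exactly $q$ sources and a stable cycle. After normalizing the period, every voltage is within $4\varepsilon$ of a function
$$y+\theta v(t-\varphi),\qquad y\in[y_q,1],\quad\theta\in[0,1].\tag{11}$$
In particular, the ripple is at most $\langle v^2\rangle^{1/2}+4\varepsilon$.

**Lemma 7.** Let $(1-\varepsilon)\gamma'\kappa_q^2>1$. For all small $\nu$, the following holds. If $P'$ is nonnegative outside the sources, and its entries at the source and at the load of each stage $l$ sum to at least $s_l\gamma'$, then $P'\notin\mathcal F$.

**Proof:** Suppose that there is an equilibrium. Root the tree at bus 1 of the oscillator. Let $x_l$ be the voltage at the output of stage $l$, and $x_0$ that at the input of stage 1. An added unit at voltage $x>0$ supplies the current $\nu(1-x)\le\nu$ and the power $\nu x(1-x)\le\nu$.

Let $J_l$ be the current entering the output bus of stage $l$ from upstream. The power balance of the subtree rooted there gives
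$$x_lJ_l\ge s_l\gamma'-n\nu>0.$$
By Lemma 6(b), each line between the input and the output of this stage carries at least $J_l-n\nu$. These lines have total resistance at least $(1-\varepsilon)/s_l$.

Fix $c$ with $1/\kappa_q<c<\sqrt{(1-\varepsilon)\gamma'}$. For small $\nu$ we get
$$x_{l-1}\ge x_l+c^2/x_l-O(\nu),\qquad l=1,\dots,q,$$
with constants independent of $P'$ and of the equilibrium. Hence $x_{q-1}\ge2c-O(\nu)$. Since $x+c^2/x$ increases for $x\ge c$, induction gives $x_0\ge\kappa_qc-O(\nu)$.

On the other hand, there are no sources upstream of stage 1. So the current of the original generation unit, and the currents on the path from it to stage 1, are at least $J_1-n\nu\ge-n\nu$. This gives $x_0\le1+O(\nu)$, which contradicts $\kappa_qc>1$. ∎

Suppose that
$$K_0<\kappa_q^2\big(\gamma+\langle v^2\rangle\big).\tag{12}$$
For small $\varepsilon$, Lemma 7 applies to $P'=P/K_0$ with $\gamma'=(\gamma+\langle v^2\rangle-2\varepsilon)/K_0$. Since $\mathcal F$ is convex and contains $0$, it follows that $K(P)\ge K_0$. It remains to choose $v$.

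**Proof of Proposition 2:** Use the falling profile, and pick $\sigma'\in(0,\sigma)$ with $K_0<1+\kappa_q^2\sigma'^2$. Let
$$F_H(t):=\sum_{|k|\le H}\Big(1-\frac{|k|}{H+1}\Big)e^{\mathrm jkt}\ge0$$
be the Fejér kernel. Take $v=a_H(F_H-1)$, with $a_H>0$ chosen so that $\langle v^2\rangle=\sigma'^2$.

Since $\langle(F_H-1)^2\rangle\to\infty$, we have $\min v\ge-a_H>-1/\kappa_q=-y_q$ for large $H$. Condition (12) holds, and the ripple is at most $\sigma'+4\varepsilon\le\sigma$ for small $\varepsilon$. ∎

**Proof of Proposition 3:** Use the flat profile.

**Claim I)** Pick $\Delta'\in(0,\Delta)$ with $K_0<\kappa_q^2\Delta'^2$. The Fejér means of the zero-mean square wave with values $\pm\Delta'$ are bounded by $\Delta'$ and converge to it in $L^2$. Perturb one of high order slightly, so that none of its coefficients $v_1,\dots,v_H$ vanishes. This gives a waveform that satisfies (12) and $\max|v|<\Delta$. By (11), all voltages lie in the band when $\varepsilon$ is small.

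**Claim II)** Take $v=a\cos t$ with $0<a<1$, and use the source power (7) in every stage. As $a\to1$, we have $S\to0$ and $\langle v^2\rangle\to1/2$. So (12) holds for $a$ close to $1$, and the ripple is at most $1/\sqrt2$ for small $\varepsilon$.

The ratio of total source power to total load power is at most $S/(a^2/2-2\varepsilon)$, which can be made smaller than $\vartheta$. If only the loads are divided by $K_0$, the net demand of stage $l$ is at least $s_l\gamma'$, with
$$\gamma'=(a^2/2-2\varepsilon)/K_0-S.$$
For $a$ close to $1$ and then $\varepsilon$ small, we have $(1-\varepsilon)\gamma'\kappa_q^2>1$. Lemma 7 shows that there is no equilibrium. ∎
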